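# The Cost of Never Learning a Demand Curve: Bounds on Regret for the Optimal Discounting Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to a stream of buyers, observes only whether each one buys, and maximizes expected discounted revenue under a correct prior on the demand curve. We prove that with probability one she never finds the revenue-maximizing price: for every discount factor $\delta<1$, her prices converge to a wrong limit. The theorem is non-parametric. It covers polynomial demand of any degree, as well as Gaussian process priors conditioned on standard smoothness and concavity constraints. The closest earlier result concerns linear regression with a conjugate Gaussian prior.

We also measure the permanent loss per buyer. Its expectation is always $O(\sqrt{1-\delta})$, and it is $\Theta(\sqrt{1-\delta})$ when the unknowns are the intercept and slope of demand.

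## 1 Introduction

In an on-line posted-price auction, buyer $t$ is offered a price $x_t$ and accepts with probability $D(x_t)$, where $D$ is an unknown demand curve. Let $f(x)=xD(x)$, and let $x^*$ maximize $f$. Kleinberg and Leighton [11] measured the value of knowing $D$ by the regret
$$R_n=\sum_{t\le n}\bigl(f(x^*)-f(x_t)\bigr).$$
They showed that for a smooth random demand curve, almost surely, a strategy's expected regret is not $o(\sqrt n)$. Suitable strategies do attain the order $\sqrt n$ [4].

These results say how fast a seller *can* learn. An older question, due to Rothschild [15], is what an optimizing seller *does* learn. Suppose that $D$ is drawn from a prior known to the seller, and that she discounts by $\delta\in[0,1)$ per buyer. A strategy is *optimal* if after every history it maximizes her expected discounted future revenue. Such a seller experiments whenever it pays, and she collects infinitely many observations. Does she find $x^*$?

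Her belief may be an infinite-dimensional object with no closed form, and we cannot compute her strategy. We can nevertheless answer the question for the *admissible* priors of Section 2.1. These are priors on smooth demand curves with strongly concave revenue that are comparable to a log-concave measure and stable under small changes of intercept and slope.

**Theorem 1.1.** *For every admissible prior, every $\delta\in[0,1)$ and every optimal strategy, the prices converge almost surely to a limit $x_\infty$, and*
$$\Pr(x_\infty=x^*)=0.$$
*Thus for almost every demand curve, $R_n/n$ almost surely has a positive limit.*

Let $H=\lfloor 1/(1-\delta)\rfloor$ be the seller's effective horizon. Call an admissible prior *affine* if $D$ is a known function plus an unknown affine function. Linear demand with unknown coefficients is an example.

**Theorem 1.2.** *For every admissible prior and every optimal strategy,*
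$$\mathbf E[f(x^*)-f(x_\infty)]=O(H^{-1/2}),\qquad \mathbf E R_n=O(n/\sqrt H)\quad(n\ge H).$$
*For affine priors and all sufficiently large $H$, both bounds hold with $\Theta$ in place of $O$. The constants do not depend on $\delta$, $n$ or the strategy.*

So the cost $\sqrt H$ of learning while serving $H$ buyers is paid again for every further $H$ buyers, forever. We do not know whether the lower bound in Theorem 1.2 extends to all admissible priors.

### 1.1 Related work

Rothschild [15] showed that an optimal seller choosing between two prices can settle on the worse one. McLennan [14] obtained incomplete learning with a continuum of prices and two possible demand curves. Easley and Kiefer [6], Kiefer and Nyarko [10], and Aghion et al. [1] developed the general theory of limit beliefs, including the link between learning and the dispersion of past actions. Failure with positive probability is known for several myopic rules [5, 8, 12, 17].

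The closest work is that of Kaji, Kandori and Yamamoto [9]. They prove incorrect learning with probability one, for smooth decision rules and for discounted optimal policies, in a regression model with a Gaussian prior. The belief there is described by a mean and a covariance matrix. The probability-one phenomenon, and its explanation by insufficient variation in actions, are theirs in that setting. Theorem 1.1 needs no parametric form or conjugacy, and uses one bit of feedback per buyer. To our knowledge, the sharp order in Theorem 1.2 is new even for linear demand.

Several tools are borrowed. Lemma 4.1 is a posterior version of the trade-off between knowledge and regret in [11], and our translation axiom plays the role of the measure-preserving flow there. Lemma 4.2 is an integration by parts in the style of Stein and van Trees. Controlling the evolution of a log-concave covariance by third moments is familiar from stochastic localization [7].

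## 2 Preliminaries

### 2.1 A family of random demand curves

Fix $\eta\in(0,1/2)$ and a price interval $X=[x_-,x_+]\subset[\eta,1]$. Let $\mathcal D$ be the convex set of non-increasing $D\in C^3(X)$ with
$$\eta\le D\le1-\eta,\qquad \|D\|_{C^3}\le1/\eta,\qquad f''\le-\eta,\qquad x^*\in[x_-+\eta,\,x_+-\eta].$$
A prior $\pi$ on $\mathcal D$ is **admissible** if it satisfies two axioms.

- **(Shape)** We have $\eta\le d\pi/d\pi^\circ\le1/\eta$ for a probability measure $\pi^\circ$ on $\mathcal D$ under which every finite family of continuous linear functionals has a log-concave law.
- **(Translation)** For each $s>0$ there is $w_s:\mathcal D\to[0,1]$ with $\int w_s\,d\pi\le s/\eta$, such that $\pi(A+e)\ge\int_A(1-w_s)\,d\pi$ for all Borel $A$ and all affine functions $e$ with $\sup_X|e|\le s$.

Here are two examples, admissible after decreasing $\eta$ if necessary.

1. $D$ is a polynomial of degree at most $d\ge1$, with a positive Lipschitz density on a convex body of such polynomials in $\mathcal D$.
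2. $D$ is a Gaussian process in $C^3$, conditioned on the positive-probability event $D\in\mathcal D$, whose Cameron–Martin space contains the affine functions. One example is thrice-integrated Brownian motion plus an independent Gaussian cubic.

To check the second axiom, note that each plane parallel to the affine functions meets the support in a convex set. Take $w_s=1$ on its boundary layer of width $O(s)$. Elsewhere, let $w_s$ bound the relative decrease of the density.

Both directions of translation matter. If only the intercept is unknown, the purchase frequency reveals it.

We treat deterministic strategies, which suffices by conditioning on the random seed. Constants implicit in $O,\lesssim,\asymp$, and constants called $c$ or $C$, depend only on $\eta$.

### 2.2 Posterior estimates

Let $\chi_t\in\{0,1\}$ be buyer $t$'s response. The subscript $t$ on $\mathbf E,\Pr,\operatorname{Cov}$ denotes conditioning on the first $t$ responses. For functions of $D$, let $\|F\|_t$ be the posterior standard deviation and $\kappa_t(F,G,Y)$ the joint third central moment.

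**Lemma 2.1.** *After every history, the following hold.*

1. *For linear $F$ we have $\mathbf E_t|F-\mathbf E_tF|^p\le C_p\|F\|_t^p$ and $\Pr_t(|F|\le s)\lesssim s/\|F\|_t$.*
2. *If $\Phi$ is an $L$-Lipschitz function of $(D(x_1),\dots,D(x_t))$ in the Euclidean norm, then $\|\Phi\|_t\lesssim L$.*

*Proof.* The posteriors under $\pi$ and $\pi^\circ$ agree within a factor $\eta^{-2}$, so it suffices to consider $\pi^\circ$. As a function of $(D(x_i))_{i\le t}$, the negative log-likelihood has Hessian at least the identity. Hence the posterior is log-concave, and part 1 consists of the standard moment and density bounds for log-concave laws [2, 13]. Part 2 is the Brascamp–Lieb inequality [3]. ∎

Put $Y=D(x_{t+1})$, $q=\mathbf E_tY$ and $\xi=(\chi_{t+1}-q)/(q(1-q))$. Then $\mathbf E_t\xi=0$ and $1\le|\xi|\le1/\eta$. One observation multiplies the posterior by $1+\xi(Y-q)\in[\eta,1/\eta]$, so
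$$\mathbf E_{t+1}F-\mathbf E_tF=\xi\operatorname{Cov}_t(F,Y),\tag{1}$$
$$\operatorname{Cov}_{t+1}(F,G)-\operatorname{Cov}_t(F,G)=\xi\kappa_t(F,G,Y)-\xi^2\operatorname{Cov}_t(F,Y)\operatorname{Cov}_t(G,Y).\tag{2}$$

Let $m_t$ be the *myopic price*, the maximizer of $\mathbf E_tf$, and let $h_t=x_{t+1}-m_t$ be the seller's *experiment*. Define
$$\alpha_t=D(m_t),\qquad \beta_t=f'(m_t)=\alpha_t+m_tD'(m_t),$$
$$a_t=\|\alpha_t\|_t,\qquad b_t=\|\beta_t\|_t,\qquad c_t=\operatorname{Cov}_t(\alpha_t,\beta_t).$$
Then $\mathbf E_t\beta_t=0$, and $a_t,b_t>0$ by the translation axiom. The variance $V_t=\|x^*\|_t^2$ is a supermartingale. Since $|f'(x)|\asymp|x-x^*|$ and $|\mathbf E_nf'(x)|\asymp|x-m_n|$,
$$b_t^2\asymp\mathbf E_t(m_t-x^*)^2\asymp V_t,\qquad |m_n-m_t|\asymp|\mathbf E_n\beta_t|\quad(n\ge t).\tag{3}$$
In particular, Doob's inequality gives $\mathbf E_t\sup_{n\ge t}(m_n-m_t)^2\lesssim b_t^2$.

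The *dispersion* of a set $J$ of times is $S_J=\sum_{i\in J}(x_i-\bar x_J)^2$, where $\bar x_J$ is their mean price.

**Lemma 2.2.** *Suppose the prices indexed by $J\subset[1,t]$ lie within $\rho$ of $m_t$. Then $a_t\lesssim|J|^{-1/2}+\rho$. If $\|D''(x)\|_t\le\gamma$ on the convex hull of these prices and $m_t$, then*
$$a_t+b_t\lesssim S_J^{-1/2}+\gamma\rho .$$

*Proof.* By Lemma 2.1, the mean of $D(x_i)$ over $J$ has standard deviation $O(|J|^{-1/2})$. This gives the first claim. The least-squares slope $\sum_J(x_i-\bar x_J)D(x_i)/S_J$ has standard deviation $O(S_J^{-1/2})$. It is a convex combination of chord slopes, hence an average of $D'$ over the hull. So $\|D'(x)\|_t\lesssim S_J^{-1/2}+\gamma\rho$ throughout the hull. Since $S_J\le|J|$, the second claim follows. ∎

## 3 Upper bound

**Lemma 3.1.** *Every optimal strategy satisfies $\mathbf E_t\sum_{i\ge t}h_i^2\lesssim Hb_t^2$. Its prices converge almost surely.*

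*Proof.* Put $d_k=x_{t+k+1}-m_t$ and $g_k=\mathbf E_{t+k}\beta_t$. The strategy does at least as well as posting $m_t$ forever, so
$$0\le\sum_k\delta^k\,\mathbf E_t\bigl[g_kd_k-\eta d_k^2/2\bigr].$$
Also $|h_{t+k}|\lesssim|d_k|+|g_k|$ by (3), and $\delta^k\ge1/e$ for $k<H$. By Cauchy–Schwarz,
$$\mathbf E_t\sum_{k<H}h_{t+k}^2+\sum_k\delta^k\mathbf E_td_k^2\lesssim\sum_k\delta^k\mathbf E_tg_k^2.\tag{4}$$

The sequence $j_n=\mathbf E_t[f(x^*)-f(m_n)]$, $n\ge t$, is non-increasing, and $j_t\lesssim b_t^2$. Strong concavity gives $\mathbf E_t(\mathbf E_{n+k}\beta_n)^2\lesssim j_n-j_{n+k}$. Apply (4) at the times $t,t+H,t+2H,\dots$ and add. The total is at most a constant times $\sum_k\delta^k(1+k/H)j_t\lesssim Hb_t^2$.

Thus $h_t\to0$. The bounded martingales $\mathbf E_tf'(x)$ are equicontinuous in $x$, so they converge uniformly. Hence $m_t$ converges. ∎

*Proof of the upper bounds in Theorem 1.2.* We compare with the Kiefer–Wolfowitz strategy, as in [4]. Its $k$-th pair of prices is $z_k\pm\eta k^{-1/4}$. The difference quotient $G_k$ of the two realized revenues has bias $O(k^{-1/4})$ for $f'(z_k)$ and second moment $O(k^{1/2})$. Let $z_{k+1}$ be the projection of $z_k+G_k/(\eta k)$ onto $[x_-+\eta,x_+-\eta]$. Then
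$$\mathbf E(z_{k+1}-x^*)^2\le(1-1/k)\,\mathbf E(z_k-x^*)^2+O(k^{-3/2}).$$
So the expected loss on buyer $t$ is $O(t^{-1/2})$, and the discounted regret is $O(\sqrt H)$.

An optimal strategy does no worse. Since $\mathbf E(x_t-x^*)^2\ge\mathbf EV_H$ for $t\le H$, Lemma 3.1 and (3) give
$$\mathbf E\sum_{t\le H}(x_t-x^*)^2\lesssim\sqrt H,\qquad \mathbf E\sum_{t\ge H}h_t^2\lesssim\sqrt H,\qquad \mathbf E\sup_{t\ge H}(m_t-x^*)^2\lesssim H^{-1/2}.\tag{5}$$
Both upper bounds follow. ∎

## 4 Lower bounds

### 4.1 High-level description of the proof

The seller knows demand best near the average of her past prices. A new observation teaches her about the slope roughly in proportion to her distance from that average, and her price then moves in the same proportion. The distance therefore resembles a martingale whose volatility is proportional to its size. Such a process is trapped at zero. With constant probability $x^*$ lies on the other side of the average, and she cannot reach it without crossing the trap.

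Three effects could free her: skewness of the posterior, uncertainty about curvature, and deliberate experiments. It is not enough that they tend to zero, since she has infinitely many chances to escape. We show that their total effect over all time is small.

For curvature we argue by contradiction. If she found $x^*$, the lower-bound mechanism of [11] would force $\sum_t(x_t-x^*)^4=\infty$, and then she would also learn $D''(x^*)$.

### 4.2 Definition of regular times

Let $\varepsilon>0$ be small. A time $t\ge1/\varepsilon$ is **regular** if

- **(R1)** $\mathbf E_tw_{2^{-j}}\le j^22^{-j}$ whenever $2^{-j}\le\sqrt\varepsilon$;
- **(R2)** $\bigl|\sum_{i\le n}x_i^l(\chi_i-\mathbf E_tD(x_i))\bigr|\le t^{2/3}$ for all $n\le t$ and $l\in\{0,1\}$.

For a given $j$, Doob's inequality shows that (R1) ever fails with probability $O(j^{-2})$. The sums in (R2) are conditional expectations of martingales with bounded increments. By a twelfth-moment bound, (R2) fails at $t$ with probability $O(t^{-2})$. Hence the event $\Omega_\varepsilon$ that all $t\ge1/\varepsilon$ are regular increases as $\varepsilon\downarrow0$, and its probability tends to 1 uniformly over strategies.

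For affine $e$, let $\rho_e$ be the density of $\pi\wedge\pi(\cdot+e)$ with respect to $\pi$. Then $1-w_s\le\rho_e\le1$ when $\sup|e|\le s$. Put
$$\psi_i=\frac{\chi_i}{D(x_i)}-\frac{1-\chi_i}{1-D(x_i)},\qquad\Lambda_e=\prod_{i\le t}\bigl(1+e(x_i)\psi_i\bigr).$$
Thus $\Lambda_e$ is the likelihood ratio of $D+e$ to $D$. A change of variables gives
$$\mathbf E_t[\Phi(D+e)\Lambda_e\rho_e]=\mathbf E_t[\Phi(D)\rho_{-e}].\tag{6}$$

**Lemma 4.1.** *Let $t$ be regular, $z\in X$, $S=\sum_{i\le t}(x_i-z)^2$, and $e(x)=s(x-z)$ with $|s|\le\sqrt\varepsilon/2$. If $\Pr_t(A)\ge1/2$, then*
$$\Pr\nolimits_t(A+e)\ge\exp\bigl(-C(1+s^2S)\bigr).$$
*Moreover, if $|z-m_t|\le\eta/2$, then $b_t\gtrsim\min(\sqrt\varepsilon,S^{-1/2})$.*

*Proof.* Put $K=1+s^2S$, $Z=\sum e(x_i)\psi_i$ and $\mu=\mathbf E_tZ$. By Lemma 2.1, $\|Z\|_t^2\lesssim K$. So on an event of posterior probability at least $0.9$, we have $\log\Lambda_{\pm e}\ge\pm\mu-CK$. By (R1), $\mathbf E_t(1-\rho_{\pm e})\le0.01$.

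Using (6) with $-e$ and $\Phi=1$ gives $\mu\gtrsim-K$. Using it with $e$ and $\Phi=\mathbf 1_{A+e}$ then gives the first claim.

For the second, take $A=\{|\beta_t|\le2b_t\}$ and $s=\min(\sqrt\varepsilon/2,S^{-1/2})$. Translation changes $\beta_t$ by $s(2m_t-z)\ge s\eta/2$. Hence $b_t\gtrsim(s\eta/2-2b_t)_+$. ∎

The next lemma says that a weighted sum of past demand levels behaves like a Gaussian variable, with known covariances and small third moments. Write $\|F\|^*=\|F\|_t+1/t$, and let $F(\mathbf 1)$ be the value of a linear functional on the constant function 1.

**Lemma 4.2.** *Let $t$ be regular. Let $W_i\asymp1$ be the value of $\psi_i^2$ at the curve $\mathbf E_tD$, and put $Z=\sum_{i\le t}W_iD(x_i)$. For linear $F,G$ with $F(\mathbf 1),G(\mathbf 1)=O(1)$,*
$$\operatorname{Cov}_t(Z,F)=F(\mathbf 1)+O(t^{1/3}\|F\|^*),\qquad \kappa_t(Z,F,G)=O(t^{1/3}\|F\|^*\|G\|^*).$$

We also need a finer bound on experiments.

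**Lemma 4.3.** *Put $L=1$, or $L=a_t+b_t$ if the prior is affine. If $Hb_t^2L^2$ is below a sufficiently small constant, every optimal strategy satisfies*
$$\mathbf E_t\sum_{k<H}h_{t+k}^2\lesssim H^2c_t^2+H^3\kappa_t(\alpha_t,\alpha_t,\beta_t)^2+H^4a_t^6b_t^2 .$$

These two lemmas are proved in Appendices A and B.

### 4.3 Definition of a trap

We handle two cases together.

- In the **general case**, $\delta$ is fixed, and how small $\varepsilon$ must be may depend on it.
- In the **affine case**, the prior is affine, and no threshold depends on $\delta$.

Let $\varepsilon_0$ be a small constant depending only on $\eta$, and fix an integer $t_0\ge0$. A time $t>t_0$ is **good** if it is regular, if
$$a_t+b_t\le\varepsilon,\qquad Hb_t^4\le\varepsilon_0,\qquad H\le\varepsilon_0t,$$
and if $\|D''(x)\|_t\le\varepsilon$ on the convex hull of $m_t,x_{t_0+1},\dots,x_{t+1}$. This curvature condition is automatic for affine priors.

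In the general case, Lemma 4.3 gives $|h_t|\lesssim H^2a_tb_t$ at good times. So for small $\varepsilon$,
$$|h_t|\le\sqrt\varepsilon\,b_t/2\qquad\text{(general case, $t$ good).}\tag{7}$$

For $K\ge1$, a good time $\tau$ is a **$K$-trap** if there is a window $J=(s,\tau]$ with $t_0\le s\le\varepsilon\tau$ such that
$$S_J\le K\sqrt\tau,\qquad b_\tau^2\sqrt\tau\ge1/K,\qquad|m_\tau-\bar x_J|\le\sqrt\varepsilon\,b_\tau .$$

**Lemma 4.4.** *Let $t_0\le s\le n/4$, and let $(s,n]$ have mean price $\bar x$ and dispersion at most $K\sqrt n$. Let $t\ge n$ be good, with $b_t^2\sqrt n\ge1/K$. In the general case, assume also that $m_t,x_{n+1},\dots,x_t$ lie within $Kb_t$ of $\bar x$. If $\varepsilon$ is small given $K$, then $S_{(s,t]}\lesssim K\sqrt n$.*

*Proof.* The affine case is Lemma 2.2 with $\gamma=0$. In the general case, at least $n/2$ times in $(s,n]$ have prices within $2\sqrt Kn^{-1/4}\le2Kb_t$ of $\bar x$. Let $J$ consist of these times and $(n,t]$. Lemma 2.2 with $\rho=3Kb_t$ gives $S_J\lesssim b_t^{-2}\le K\sqrt n$. Since $J$ and $(s,n]$ share at least $n/2$ times, $n(\bar x_J-\bar x)^2\lesssim K\sqrt n$. Hence $\sum_{s<i\le t}(x_i-\bar x_J)^2\lesssim K\sqrt n$. ∎

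### 4.4 The seller stays in a trap

**Proposition 4.5.** *Let $\varepsilon$ be small given $K$, and let $\tau$ be a $K$-trap. With conditional probability at least $1/2$, we have $b_t\ge b_\tau/2$ for all $t\ge\tau$ before the first subsequent time that is not good.*

*Proof.* Put $b=b_\tau$, $y_t=c_t/b^3$ and $\hat h_t=h_t/b$. We choose a small constant $\theta$ first, then $\varepsilon_0$, and finally $\varepsilon$. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in the time and history.

Let $\sigma$ be the first time $t\ge\tau$ that is not good or violates one of
$$|m_t-m_\tau|\le\theta b,\qquad b/2\le b_t\le2b,\qquad|y_t|\le\theta.\tag{8}$$
Define $\omega=\tau^{-1/6}+\sqrt\varepsilon+K\varepsilon=o(1)$ and
$$\vartheta_t=\omega\tau^{1/6}t^{-2/3},\qquad \phi_t=\vartheta_tt^{-1/2}b^{-4}+(H/t)^{3/2}.$$
Since $t^{-1/2}\le Kb^2$, we have $\vartheta_t=o(t^{-1/2})$, $\vartheta_t=o(b^2)$ and $1/t=o(b\vartheta_t)$. Moreover
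$$\phi_\tau+\sum_{t\ge\tau}\bigl(\vartheta_t^2+b^4\phi_t+\phi_t/t\bigr)\lesssim\varepsilon_0+o(1).\tag{9}$$

**Step 1: separating level and slope.** Fix $t=\tau$ or $\tau<t<\sigma$, and drop the subscript $t$. Normalize the weights $W_i$ of Lemma 4.2 over $(s,t]$, obtaining $\lambda_i=W_i/I$ with $I\asymp t$. Put
$$z=\sum\lambda_ix_i,\qquad\bar\alpha=\sum\lambda_iD(x_i).$$
The omitted terms $i\le s$ have total standard deviation $O(\sqrt{\varepsilon\tau})$. So Lemmas 2.1 and 4.2 give
$$\operatorname{Cov}(\bar\alpha,F)=F(\mathbf 1)/I+O(\vartheta\|F\|^*),\qquad\kappa(\bar\alpha,F,G)=O(\vartheta\|F\|^*\|G\|^*).\tag{10}$$
In particular $\|\bar\alpha\|^2\asymp1/t$.

For $x\in\{m,x_{t+1}\}$ we claim that
$$D(x)-\bar\alpha=(x-z)D'(m)+r_x,\qquad\|r_x\|\le o(b)|x-z|+O(\vartheta).\tag{11}$$
In the affine case $r_x$ is deterministic. In the general case, (7), (8) and the trap conditions give $|x-z|+|m-z|\lesssim Kb$. Lemma 4.4 gives $\sum\lambda_i(x_i-z)^2\lesssim K\sqrt\tau/t$. Taylor expansion at $z$, with the curvature condition, now gives (11).

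Substituting $D'(m)=(\beta-\alpha)/m$, we get
$$(2m-z)\alpha=m\bar\alpha+(m-z)\beta+mr_m.\tag{12}$$
Taking the covariance with $\beta$,
$$(2m-z)c_t=(m-z)(b_t^2+o(b^2))+O(b\vartheta).\tag{13}$$

At $t=\tau$ we have $W_i=W'+W''\chi_i+O(|x_i-\bar x_J|)$, with bounded $W',W''$ independent of $i$. By (R2), $|z-\bar x_J|\lesssim(\tau^{2/3}+S_J)/\tau=o(b)$. Hence (13) gives $y_\tau=o(1)$, and $\sigma>\tau$.

For every $t\in[\tau,\sigma)$, (13) gives $b|m-z|\lesssim b^2|y|+\vartheta$. Thus $2m-z\asymp1$, and (12) gives
$$a\lesssim t^{-1/2}+b^2|y|\lesssim Kb^2=o(b).\tag{14}$$
It follows that $\|D'(m)\|\lesssim b$ and $\operatorname{Cov}(D'(m),\beta)\asymp b^2$.

Put
$$Y=D(x_{t+1}),\qquad u=\operatorname{Cov}(\beta,Y)/b^3,\qquad\nu=b^2|u|+\vartheta\lesssim1.$$
Since $\|Y-\alpha\|\lesssim b|h|$, we have $|u-y|\lesssim|\hat h|$. Taking the covariance of (11) with $\beta$ gives $b|x_{t+1}-z|\lesssim\nu$. Therefore
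$$\|Y-\bar\alpha\|\lesssim\nu,\qquad\|\alpha-\bar\alpha\|\lesssim b^2|y|+\vartheta .$$
Splitting off $\bar\alpha$ and using (10) yields
$$|\operatorname{Cov}(Y,F)|\lesssim\nu\|F\|^*+1/t,\qquad|\kappa(Y,F,G)|\lesssim\nu\|F\|^*\|G\|^*,\tag{15}$$
$$\operatorname{Cov}(\alpha,Y)=\|\bar\alpha\|^2+O(b^2\nu),\tag{16}$$
$$|\kappa(\alpha,\beta,Y)|\lesssim b\vartheta(t^{-1/2}+\nu)+b\nu(b^2|y|+\vartheta)\lesssim b^5(\phi+\theta|u|)+b^3\vartheta|y|.\tag{17}$$

**Step 2: the experiments.** Estimate (17) also holds with $(Y,u)$ replaced by $(\alpha,y)$. So $|\kappa(\alpha,\alpha,\beta)|\lesssim b^5(\phi+|y|)$. By (14), Lemma 4.3 applies in both cases and gives
$$\mathbf E_t\sum_{k<H}\hat h_{t+k}^2\lesssim H(\varepsilon_0y_t^2+\phi_t^2).\tag{18}$$
In particular $b^2|\hat h|\lesssim\sqrt{\varepsilon_0}(|y|+\phi)$, and so $\nu\lesssim\sqrt{\varepsilon_0}$.

**Step 3: the recursion for $y$.** Let $\Delta=m_{t+1}-m$ and $k_0=-\mathbf E_tf''(m)\asymp1$. By (1), $\mathbf E_{t+1}f'(m)=\xi b^3u$, so $|\Delta|\lesssim b^3|u|\le b\nu$. By (1) and (15), $\mathbf E_{t+1}f''(m)=-k_0+O(\nu)$. Hence
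$$\Delta=\xi b^3u/k_0+O(\nu b^3|u|).$$

Let $Q_n(x)=\operatorname{Cov}_n(D(x),f'(x))$, so that $c_n=Q_n(m_n)$. Since $\|f''(m)\|\lesssim\varepsilon$, (14) gives
$$Q_t'(m)=\operatorname{Cov}(D'(m),\beta)+\operatorname{Cov}(\alpha,f''(m))\asymp b^2 .$$
By (2), (15) and (16), $Q'_{t+1}(m)=Q'_t(m)+O(b^2\nu)$. Between $m$ and $m+\Delta$ we have $Q_{t+1}''=O(b)$, because each term of $Q_{t+1}''$ involves $D$, $D'$ or $f'$.

Expand $Q_{t+1}(m+\Delta)$, and apply (2) to $Q_{t+1}(m)$. With $\Delta y=y_{t+1}-y_t$, the result is
$$\Delta y=\xi A-\xi^2\|\bar\alpha\|^2u+O(b^2\nu|u|),$$
where $A=Q_t'(m)u/k_0+\kappa(\alpha,\beta,Y)/b^3$ is known at time $t$. Once $\theta$ and $\varepsilon_0$ are small, (17) and Step 2 give the following, with constants independent of both:
$$\mathbf E_t\Delta y=-\mu u+O(b^4u^2+\vartheta^2),\qquad\text{where }\mu\asymp1/t,\tag{19}$$
$$(\Delta y)^2\ge cb^4u^2-C(b^4\phi^2+\vartheta^2),\tag{20}$$
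$$|\Delta y|\lesssim b^2(|y|+|\hat h|+\phi)\lesssim\sqrt{\varepsilon_0}\,(|y|+\phi).\tag{21}$$

**Step 4: a potential function.** For a large constant $B$, put $\theta=1/(8B)$ and
$$\Psi_t(y)=-By^2+\begin{cases}|y|,&|y|\ge\phi_t,\\ (y^2+\phi_t^2)/(2\phi_t),&|y|<\phi_t.\end{cases}$$
This function is non-increasing in $t$, and is at least $|y|/2$ for $|y|\le2\theta$. For $|y|\le\theta$ it satisfies $|\Psi_t'|\le2$ and $y\Psi_t'(y)\ge|y|/2-\phi_t$.

By (21), $|y_{t+1}|\le2\theta$, and a step from $|y|>2\phi$ cannot meet $[-\phi,\phi]$. So the potential increases by at most
$$\Psi_t'(y)\Delta y-B(\Delta y)^2+\mathbf 1_{|y|\le2\phi}(\Delta y)^2/(2\phi).$$
For $B$ large, (19)–(21) bound the conditional mean of this increase by
$$-b^4u^2-\frac{c|y|}{t}+C\Bigl(\vartheta^2+b^4\phi+\frac\phi t+\frac{|\hat h|}t+\mathbf 1_{|y|\le2\phi}\frac{b^4\hat h^2}{\phi}\Bigr).\tag{22}$$

We sum over $\tau\le t<\sigma\wedge n$. Two of the error terms are not covered by (9).

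For the first, (18) gives $\mathbf E_t\sum_{k<H}|\hat h_{t+k}|\lesssim H(\sqrt{\varepsilon_0}|y_t|+\phi_t)$. Each time after the first block lies in $H$ of these overlapping blocks. Thus
$$\mathbf E\sum|\hat h_t|/t\lesssim H/\tau+\mathbf E\sum(\sqrt{\varepsilon_0}|y_t|+\phi_t)/t .$$
The part involving $|y_t|$ is absorbed by the negative term $-c|y_t|/t$ in (22).

For the second, cut time into disjoint blocks of length $H$. On each block $\phi$ varies by a bounded factor. Apply (18) at the first time $t<\sigma$ in the block with $|y_t|\le2\phi_t$. The expected contribution of the block is $O(Hb^4\phi)$, and these contributions are summed by (9).

Letting $n\to\infty$, we conclude that
$$\mathbf E_\tau\bigl[|y_\sigma|;\ \sigma<\infty\bigr]+\mathbf E_\tau\sum_{\tau\le t<\sigma}\nu_t^2\lesssim\varepsilon_0+o(1).\tag{23}$$

**Step 5: no exit.** By (1) and (15), the martingales $\mathbf E_t\beta_\tau/b$ and $\mathbf E_t\beta_\tau^2/b^2$ have increments $O(\nu_t)$ before $\sigma$. Take $\varepsilon_0$ small. By (23) and the inequalities of Doob and Markov, the following holds with probability at least $1/2$: both martingales stay within a small multiple of $\theta$ of their initial values $0$ and $1$ up to and including $\sigma$, and $|y_\sigma|\le\theta$ if $\sigma<\infty$.

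On this event, (3) and $|\beta_t-\beta_\tau|\lesssim|m_t-m_\tau|$ show that (8) still holds at $\sigma$. So $\sigma$ is infinite or is not good. ∎

### 4.5 The seller reaches a trap

Write $\bar x_t$ for the mean price over $(t_0,t]$.

**Proposition 4.6.** *For every $K$ there is $p>0$ such that the following holds for small $\varepsilon$. Let $T\ge t_0/\varepsilon$ be good, let $S=\sum_{i\le T}(x_i-\bar x_T)^2$, and suppose that $r\in[T^{-1/4},\varepsilon]$ satisfies*
$$b_T+|m_T-\bar x_T|\le r,\qquad r^2S\le K.$$
*In the affine case assume also $r^2S\ge1$. Then with conditional probability at least $p$, we have $b_t\ge pr$ for all $t\ge T$ before the first subsequent time that is not good.*

*Proof.* Put $z=\bar x_T$ and assume $m_T\ge z$. The other case is symmetric. With posterior probability at least $1/2$ we have $|f'(z)|\lesssim r$. Translating by $-Cr(x-z)$, Lemma 4.1 shows that the event $\mathcal B=\{x^*\le z-2r\}$ has probability at least
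$$q=\exp\bigl(-C'(1+r^2S)\bigr).$$

We discard two parts of $\mathcal B$. First, by optional stopping, the part on which $\Pr_t(\mathcal B)$ ever falls below $q/4$ has probability at most $q/4$.

Second, outside an event of probability $q/4$,
$$\sum_{t\ge T}h_t^2\le r^2T/9 .\tag{24}$$
In the general case, Lemma 3.1, (3) and Markov's inequality give the stronger bound
$$\sup_{t\ge T}(m_t-m_T)^2+\sum_{t\ge T}h_t^2\lesssim Hr^2/q.\tag{25}$$
In the affine case, Lemmas 2.2 and 3.1 give $\mathbf E_t\sum_{i\ge t}h_i^2\lesssim H/S$ at every $t\ge T$. Iterating Markov's inequality (Khas'minskii's lemma) shows that (24) fails with probability at most $2\exp(-cr^2ST/H)$. This is at most $q/4$, because $T/H\ge1/\varepsilon_0$ and $r^2S\ge1$.

Work on the remaining event, whose probability is at least $q/2$. Let $\tau$ be the first $t\ge T$ with $m_t\le\bar x_t$. Before $\tau$ we have $\bar x_{t+1}\ge\bar x_t-2|h_t|/t$. So (24) and Cauchy–Schwarz give $m_t\ge\bar x_t\ge z-r$. By (3),
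$$b_t^2\gtrsim\Pr\nolimits_t(\mathcal B)\,r^2\gtrsim qr^2 .$$
This holds at $T$ and at all times in $[T,\tau)$. It extends to $\tau$, since one observation changes $V_t$ by a bounded factor.

Suppose $\tau<\infty$ and all times in $[T,\tau]$ are good. If $\tau=T$, then $m_\tau=\bar x_\tau$. Otherwise the overshoot is bounded by the last step:
$$|m_\tau-\bar x_\tau|\lesssim b_{\tau-1}\|D(x_\tau)\|_{\tau-1}+1/\tau\lesssim\varepsilon b_\tau .$$
Lemma 4.4 with $n=T$ bounds the dispersion, using (25) in the general case. Hence $\tau$ is a $K'$-trap, where $K'$ depends only on $K$ and, in the general case, on $H$.

So with probability at least $q/2$, the bound $b_t\gtrsim\sqrt q\,r$ persists forever, or until goodness fails, or until a $K'$-trap is reached. This last event is determined by the responses up to the trap, so Proposition 4.5 applies there and completes the proof. ∎

### 4.6 Proof of Theorem 1.1

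Let $\mathcal L=\{b_t\to0\}$. Since $V_t$ converges, $\liminf b_t>0$ almost surely off $\mathcal L$. We have $\beta_t\to f'(x_\infty)$, and
$$\Pr(|\beta_t|\le s,\ b_t\ge r)\lesssim s/r,\qquad\mathbf E[\beta_t^2;\ b_t\le r]\le r^2 .$$
Therefore $\mathcal L=\{x_\infty=x^*\}$ up to a null set. We show that $\Pr(\mathcal L)=0$.

**Claim 4.7.** *Almost surely on $\mathcal L$, we have $a_t\to0$ and $\|D''(m_t)\|_t\to0$.*

*Proof.* The first assertion follows from Lemma 2.2, because prices converge. Put $d_i=x_i-x_\infty$. We first show that $\sum d_i^4=\infty$, using the argument of Jeulin's lemma.

For $A=\{\sum\beta_t^4\le M\}$, Lemma 2.1 gives $\mathbf E_t[\mathbf 1_A\beta_t^4]\gtrsim b_t^4\Pr_t(A)^5$. Thus $\sum b_t^4\Pr_t(A)^5$ has finite expectation. Almost surely on $A$, the martingale $\Pr_t(A)$ has a positive limit. So $\sum\beta_t^4<\infty$ almost surely implies $\sum b_t^4<\infty$.

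Suppose $\sum d_i^4<\infty$ on $\mathcal L$. Lemma 3.1 then gives $\sum\beta_t^4<\infty$, and hence $\sum b_t^4<\infty$. But Cauchy–Schwarz shows that $t^{-1/2}\sum_{i\le t}d_i^2$ is bounded. By Lemma 4.1, $\liminf tb_t^4>0$, a contradiction.

For a finite set $J$ of times, Taylor expansion gives
$$\frac{\sum_Jd_i^2\bigl(D(x_i)-D(x_\infty)-d_iD'(x_\infty)\bigr)}{\sum_Jd_i^4}=\tfrac12D''(x_\infty)+O\bigl(\max_J|d_i|\bigr).$$
Here $x_\infty$ is treated as a fixed number. The posterior standard deviations of $D(x_\infty)$ and $D'(x_\infty)$ tend to zero. By Lemma 2.1,
$$\limsup_t\|D''(m_t)\|_t\lesssim\Bigl(\sum_Jd_i^4\Bigr)^{-1/2}+\max_J|d_i| .$$
A long, late window $J$ makes the right side arbitrarily small. ∎

Let $\mathcal G(\varepsilon,t_0)$ be the event that $\mathcal L$ holds and every $t>t_0$ is good. By the claim, for almost every outcome in $\mathcal L$ and all sufficiently small rational $\varepsilon$, some $\mathcal G(\varepsilon,t_0)$ occurs. By Lévy's zero–one law, $\Pr_t(\mathcal G)\to1$ almost surely on $\mathcal G=\mathcal G(\varepsilon,t_0)$. This has two consequences.

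First, for small $\varepsilon$, Proposition 4.5 gives $\Pr_\tau(\mathcal G)\le1/2$ at every 2-trap $\tau$. So only finitely many 2-traps occur on $\mathcal G$.

Second, put
$$\Gamma_T=\sum_{i\le T}(x_i-m_T)^2+Tb_T^2 .$$
Fix $M\ge1$ and take $\varepsilon$ small given $M$. At every large good $T$ with $\Gamma_T\le M\sqrt T$, Proposition 4.6 applies with $r=3\sqrt M\,T^{-1/4}$, and gives $\Pr_T(\mathcal G)\le1-p$. So there are only finitely many such $T$ on $\mathcal G$. Since $M$ is arbitrary, $\Gamma_T/\sqrt T\to\infty$ almost surely on $\mathcal L$.

The next claim contradicts this unless $\Pr(\mathcal L)=0$, and so proves the theorem.

**Claim 4.8.** *Almost surely on $\mathcal L$, we have $\liminf\Gamma_T/\sqrt T<\infty$.*

*Proof.* Fix a small $\varepsilon$, an even integer $N\ge2/\varepsilon$, and $\gamma>0$ small given $N$ and $H$. For $t_1>t_0$, let $\zeta$ be the first time from $t_1$ on that is not good, or is a 2-trap, or violates the curvature condition with $\gamma$ in place of $\varepsilon$. Up to a null set, countably many of the events $\{\zeta=\infty\}$ cover $\mathcal L$.

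Let $t\ge t_1$, $n=Nt$ and $\rho_i=\max_{t\le j\le i}(|m_j-m_t|+|h_j|)$. We assert that if $\zeta>n$, then some $i\in[t,n]$ satisfies
$$b_i\le C(\varepsilon^{-1/2}n^{-1/4}+\gamma\rho_i).\tag{26}$$
If $S_{(t,n]}\ge\sqrt n$, this is Lemma 2.2 with $i=n$. Otherwise, use
$$S_{(t,i+1]}-S_{(t,i]}\ge\tfrac12\bigl(x_{i+1}-\bar x_{(t,i]}\bigr)^2$$
to find $i\in[n/2,n)$ with $|x_{i+1}-\bar x_{(t,i]}|\le2n^{-1/4}$. The window $(t,i]$ has dispersion at most $2\sqrt i$, but $i$ is not a 2-trap. By (7), either $b_i^2\sqrt i<1/2$ or $\sqrt\varepsilon\,b_i<4n^{-1/4}$. Both imply (26).

Stop the supermartingale $V$ at the first $i$ satisfying (26). Since $\mathbf E_t\rho_n^2\lesssim HV_t$, for small $\gamma$ we obtain
$$\mathbf E[V_{Nt};\ \zeta>Nt]\le C\varepsilon^{-1}t^{-1/2}+N^{-1}\mathbf E[V_t;\ \zeta>t].$$
Iteration and monotonicity show that $\sqrt t\,\mathbf E[V_t;\zeta>t]$ is bounded. By (3) and Lemma 3.1, so is $T^{-1/2}\mathbf E[\Gamma_T;\zeta=\infty]$. Fatou's lemma finishes the proof. ∎

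### 4.7 Proof of the lower bounds in Theorem 1.2

Let the prior be affine. Take $t_0=0$ and write $S_t=S_{[1,t]}$. Lemma 2.2 gives $(a_t+b_t)^2\le C_1/S_t$, where we may assume $C_1\ge1$. Put
$$n_0=\lceil H/\varepsilon_0\rceil,\qquad\Sigma=C_1\sqrt{H/\varepsilon_0},\qquad T=\inf\{t\ge n_0:S_t\ge\Sigma\}.$$
Dispersion is non-decreasing. So for fixed $\varepsilon$ and large $H$, every regular time $t\ge T$ is good.

By (5), there is a constant $M$ such that, with probability at least $1/2$,
$$S_{n_0}\le M\sqrt H\qquad\text{and}\qquad|m_t-\bar x_t|\le MH^{-1/4}\ \text{ for all }t\ge n_0 .\tag{27}$$
There are two cases.

- If $T=\infty$ and (27) holds, Lemma 4.1 gives $b_t\gtrsim\Sigma^{-1/2}$ at all regular times $t\ge n_0$.
- If $T<\infty$ and (27) holds up to time $T$, then $\Sigma\le S_T\le\max(M\sqrt H,\Sigma+1)$. Provided $T$ is regular, Proposition 4.6 applies with $r=(M+1)H^{-1/4}$, and with $K$ and $p$ independent of $H$ and $\varepsilon$.

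Choose $\varepsilon$ small enough for that proposition and so that $\Pr(\Omega_\varepsilon)\ge1-p/8$. Then for all large $H$,
$$\Pr\bigl(\liminf_tb_t\ge cH^{-1/4}\bigr)\ge p/4 .$$
Hence $\lim_t\mathbf EV_t\gtrsim H^{-1/2}$. For every $t$, we have $\mathbf E(x_{t+1}-x^*)^2\ge\mathbf EV_t\ge\lim_n\mathbf EV_n$. Strong concavity gives both lower bounds. ∎

## References

[1] P. Aghion, P. Bolton, C. Harris and B. Jullien. Optimal learning by experimentation. *Review of Economic Studies* 58, 1991.

[2] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik* 12, 1974.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22, 1976.

[4] E. Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Transactions on Automatic Control* 54, 2009.

[5] A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60, 2014.

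[6] D. Easley and N. M. Kiefer. Controlling a stochastic process with unknown parameters. *Econometrica* 56, 1988.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 2013.

[8] J. M. Harrison, N. B. Keskin and A. Zeevi. Bayesian dynamic pricing policies: learning and earning under a binary prior distribution. *Management Science* 58, 2012.

[9] T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models. Part I: General smooth policy; Part II: Rational under-learning. arXiv:2611.39026 and arXiv:2611.39027, 2026.

[10] N. M. Kiefer and Y. Nyarko. Optimal control of an unknown linear process with learning. *International Economic Review* 30, 1989.

[11] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for on-line posted-price auctions. *FOCS*, 2003.

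[12] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3, 1982.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[14] A. McLennan. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control* 7, 1984.

[15] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory* 9, 1974.

[16] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

[17] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

## A Proof of Lemma 4.2

We use a finite-difference form of Stein's identity [16]. Tildes denote centering at time $t$. Let $\Phi$ be one of
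$$1,\qquad\tilde F/\|F\|^*,\qquad\tilde F\tilde G/(\|F\|^*\|G\|^*),$$
and let $\Phi'$ be its derivative in the direction $\mathbf 1$. By Lemma 2.1, every fixed posterior $L^p$ norm is $O(1)$ for $\Phi$ and $O(t)$ for $\Phi'$.

Take $e$ to be a dyadic constant $s\asymp t^{-2}$, and put $R=\sum_{i\le t}\psi_i$. Then
$$\Lambda_e=1+sR+O(s^2t^2),\qquad\Phi(D+e)=\Phi+s\Phi'+O(s^2t^2).$$
By Hölder's inequality and (R1), removing $\rho_{\pm e}$ from (6) costs $O((\mathbf E_tw_s)^{9/10})=O(st^{1/3})$. Dividing by $s$, we find that $\mathbf E_t[\Phi'+R\Phi]=O(t^{1/3})$. The case $\Phi=1$ bounds $\mathbf E_tR$, so
$$\mathbf E_t\Phi'+\operatorname{Cov}_t(R,\Phi)=O(t^{1/3}).$$

The derivative of $\psi_i$ with respect to $D(x_i)$ is $-\psi_i^2$. Expanding at $\mathbf E_tD$ gives
$$R=\text{constant}-Z+O\Bigl(\sum_i\tilde D(x_i)^2\Bigr).$$
The remainder has $L^2$ norm $O(\sum_i\|D(x_i)\|_t^2)$.

Partition $X$ into $\lceil t^{1/3}\rceil$ equal intervals. If an interval contains $n$ of the prices, then each of them satisfies $\|D(x_i)\|_t^2\lesssim1/n+t^{-2/3}$, by Lemma 2.1 applied to the average of those demand levels. Hence $\sum_i\|D(x_i)\|_t^2\lesssim t^{1/3}$, and
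$$\operatorname{Cov}_t(Z,\Phi)=\mathbf E_t\Phi'+O(t^{1/3}).$$
For the second choice of $\Phi$ we have $\mathbf E_t\Phi'=F(\mathbf 1)/\|F\|^*$. For the third we have $\mathbf E_t\Phi'=0$. ∎

## B Proof of Lemma 4.3

Write $\alpha,\beta,a,b$ for their values at time $t$, and put $\kappa=\kappa_t(\alpha,\alpha,\beta)$. Use $d_k,g_k$ from Lemma 3.1, and let
$$A=(\alpha-\mathbf E_t\alpha)/a,\qquad B=\beta/b,\qquad U_k=L^2\sum_{j<k}\mathbf E_td_j^2 .$$
We will show that
$$\mathbf E_tg_k^2\lesssim kc_t^2+k^2\kappa^2+k^3a^6b^2+b^2U_k.\tag{28}$$
Since $\mathbf E_tg_k^2\le b^2$, we may assume that $ka^2$ is below a small constant.

Let $\sigma$ be the first $j$ at which the martingale $M_j=\mathbf E_{t+j}(A^2+B^2)$, which starts at 2, exceeds 4. Up to and including $\sigma$, every fixed posterior moment of $A$ and $B$ is bounded. For $j<\sigma$, the variable $Y_j=D(x_{t+j+1})$ satisfies $\|Y_j-\alpha\|_{t+j}\lesssim L|d_j|$.

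Using (1), split the increments of $M$ according to $Y_j=\alpha+(Y_j-\alpha)$. This gives two martingales, with increments $O(a)$ and $O(L|d_j|)$ before $\sigma$. Apply a sixth-moment maximal inequality to the first and a second-moment one to the second. Then
$$\Pr\nolimits_t(\sigma\le k)\lesssim(ka^2)^3+U_k .$$
Also $\mathbf E_t[g_k^2;\sigma\le k]\lesssim b^2\Pr_t(\sigma\le k)$, by conditioning at $\sigma$. So this part is bounded by the right side of (28).

For $0\le l\le3$, let $p_j^{(l)}=\mathbf E_{t+j}[BA^l]$ and $P_l=\mathbf E_t\bigl(p^{(l)}_{k\wedge\sigma}\bigr)^2$. By (1), for $l\le2$ and $j<\sigma$,
$$p_{j+1}^{(l)}-p_j^{(l)}=\xi a\bigl(p_j^{(l+1)}-p_j^{(l)}\,\mathbf E_{t+j}A\bigr)+O(L|d_j|).$$
Martingale increments are orthogonal, and the second moments of a stopped martingale increase with time. Hence
$$P_l\le\bigl(p_0^{(l)}\bigr)^2+Cka^2(P_{l+1}+P_l)+CU_k .$$
The term in $P_l$ on the right can be absorbed. We have $P_3\lesssim1$ and
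$$p_0^{(0)}=0,\qquad p_0^{(1)}=\frac{c_t}{ab},\qquad p_0^{(2)}=\frac{\kappa}{a^2b}.$$
Successive substitution bounds $b^2P_0$ by the right side of (28), which proves (28).

Finally, put $G=\sum_k\delta^k\mathbf E_tg_k^2$. Multiply (28) by $\delta^k$, sum over $k$, and use (4) to obtain
$$G\lesssim H^2c_t^2+H^3\kappa^2+H^4a^6b^2+Hb^2L^2G .$$
The hypothesis lets us absorb the last term. A second use of (4) proves the lemma. ∎
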